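# How Many Consumers Can Incentives Keep Fair? The Cost of Incentive-Compatible Data Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who shares one dataset with many firms may want all of their decisions to satisfy demographic parity. Maio and Chaintreau proposed to achieve this with *incentive-compatible representations*, on which every utility-maximizing classifier is fair. For $N$ individuals and $n=\frac14\log_2N$ random tasks, they showed that with probability at least $7/10$ this costs nothing beyond the cost of fairness. We find the sharp threshold for this phenomenon, and the order of the extra cost for every $n$ above it. For unbiased labels the threshold is $\frac32\log_2N$. Below it the extra cost is zero with high probability, and above it the extra cost is $\Theta(n\min\{N,\,n+\sqrt{N\log n}\})$. For biased labels the threshold has an explicit variational formula, and the cost acquires one more term. Incentives therefore preserve asymptotically all of the fair social welfare exactly when $n=o(N)$, whereas demographic secrecy loses a constant fraction of it with only logarithmically many consumers.

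**KEYWORDS:** algorithmic fairness, fair representations, incentives, sharp thresholds, second moment method

## 1 INTRODUCTION

Published data rarely has a single user. A data broker sells the same records to many advertisers, and each builds its own classifier from them. If the broker is responsible for the fairness of those classifiers, it can remove all demographic information before selling. This *demographic secrecy* protects against every buyer, but it also destroys information that buyers need.

Maio and Chaintreau [14] observed that less is required when buyers only seek profit. The publisher can merge a few records, chosen so that each firm's most accurate classifier is fair. Their main theorem [14, Theorem 5.4] concerns $N\ge2^{20}$ individuals and $n=\frac14\log_2N$ independent random tasks. It states that, with probability at least $7/10$, one representation gives every firm its best fair utility and leaves no firm an unfair optimum.

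That theorem does not say how far the approach extends. Moreover, at that value of $n$ their lower bound on the cost of secrecy is of order $N^{5/8}$, a vanishing fraction of the welfare. How many firms can be served at no extra cost? What is the cost of serving more? Can incentives save a constant fraction of the welfare? We answer these questions in the same model, keeping the requirement of exact parity.

- We locate the sharp threshold for zero extra cost, for each fixed label probability $p$. It equals $\frac32\log_2N$ at $p=1/2$ and is at least as large for other $p$. The success probability below the threshold tends to one. (Section 4)
- We determine the extra cost up to constant factors for every $n$ above the threshold. It is a vanishing fraction of the welfare if and only if $n=o(N)$, which extends the reach of incentives from logarithmically many firms to almost linearly many. We also find a range of $n$ in which incentives are free while secrecy costs a constant fraction of the welfare. (Section 5)
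- We discuss the role of bias and the limits of these results. (Section 6)

## 2 RELATED WORK

Fair representations originate with Zemel et al. [19], and Madras et al. [13] study their reuse across tasks. Lechner et al. [11] prove impossibility results for representations that must be fair for arbitrary downstream tasks. Our setting is that of Maio and Chaintreau [14], where the tasks are known and the consumers are rational. The model, the benchmarks, and the device of pairing two individuals who disagree on exactly one task are theirs. We know of no later improvement of their theorem. Their proof needs many individuals with every label vector. We need only enough coincidences between label vectors, and we show that no partition can do substantially better.

Above the threshold, the publisher must solve many integer equations at once, as in the discrepancy theory of random matrices. Potukuchi [17] and Altschuler and Niles-Weed [1] use conditioned second moment arguments to balance $n$ random constraints with $O(n\log n)$ signs. Borst, Dadush and Mikulincer [5] study subset sums with prescribed targets. We also use a conditioned second moment, but we choose a permutation in place of signs, and this lets $O(n)$ individuals satisfy $n$ equations. Amplifying a weak second moment bound by concentration is an idea of Frieze [9].

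For unbiased labels we use a robust form of the fact that the convex hull of random sign vectors contains the intersection of a cube and a large ball [10, 12]. We prove it by the known route through VC dimension; see [15, 16]. We combine it with a barrier potential in the style of [3, 4].

## 3 WELFARE OF INCENTIVE-COMPATIBLE REPRESENTATIONS

**Individuals and Tasks.** A set $V$ of $N$ individuals consists of two groups $V_0,V_1$ of equal size. Consumer $i\in[n]$ wants to predict a label $f_i:V\to\{0,1\}$. The *code* of $v$ is $f(v)=(f_i(v))_{i\le n}$. In the Random Functions Model of [14], all labels are independent and equal $1$ with probability $p$. Complementing the labels changes none of the costs below, so in proofs we assume $p\le q:=1-p$. We write $P$ for the Bernoulli($p$) product measure.

**Representations and Fairness.** A *representation* is a partition $Z$ of $V$. A classifier assigns $0$ or $1$ to each part, and its utility is the number of individuals it labels correctly. It is *fair* if it assigns $1$ to equally many members of the two groups. The social welfare $u(Z)$ is the sum of the consumers' optimal utilities.

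**Definition 3.1.** (Incentive Compatibility and Secrecy [14]) A representation is *incentive compatible* if every optimal classifier of every consumer is fair. It is *demographically secret* if each part has equally many members of the two groups.

**Costs.** Put $w(v)=1$ on $V_0$ and $w(v)=-1$ on $V_1$. The vector of disparities is $d=\sum_vw(v)f(v)$. Each classification error changes a disparity by one, so a fair classifier on the raw data makes at least $|d_i|$ errors on task $i$, and that many suffice. The cost of fairness is thus $\|d\|_1$, and the fair social welfare is
$$\beta=nN-\|d\|_1\in[nN/2,\,nN].$$

**Definition 3.2.** (Cost of Incentive Compatibility) Let $\mathrm{CIC}=\beta-\max u(Z)$, where the maximum is over incentive-compatible $Z$. The cost of demographic secrecy, $\mathrm{CDS}$, is defined in the same way with demographically secret $Z$.

Secret representations, such as $\{V\}$, are incentive compatible. Hence $0\le\mathrm{CIC}\le\mathrm{CDS}\le nN$. The conclusion of [14, Theorem 5.4] is that $\mathrm{CIC}=0$.

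**Majorities.** The *weight* of a part $z$ is $w(z)=\sum_{v\in z}w(v)$. Let $D(z)\in\{0,1\}^n$ be the coordinatewise majority of its codes, with ties resolved to $0$. For a partition $Z$ of any subset of $V$, define
$$\Delta(Z)=\sum_{z\in Z}w(z)D(z),\qquad \mathrm{Loss}(Z)=\sum_{z\in Z}\sum_{v\in z}\|f(v)-D(z)\|_1 .$$
Call an individual *linked* if its part is not a singleton, and let $M(Z)$ count the linked individuals. Then $\mathrm{Loss}(Z)\le nM(Z)/2$, and
$$\mathrm{CIC}=\min\{\mathrm{Loss}(Z):Z\text{ incentive compatible}\}-\|d\|_1.\tag{1}$$
Optimal classifiers can differ from $D$ only on tied parts, which have even size. This gives the following test.

**Observation 3.3.** *An incentive-compatible representation has $\Delta(Z)=0$. Conversely, a representation with $\Delta(Z)=0$ is incentive compatible if each part has odd size or weight zero.*

**Conventions.** Unless stated otherwise, $p\in(0,1)$ and $\eta\in(0,1)$ are fixed and $n=n(N)$. Positive constants $c,C$ may depend on $p$ and $\eta$, and may change between occurrences. *With high probability* (w.h.p.) means with probability $1-o(1)$. The standard inequalities (P1)–(P4) are stated at the end of the Supplementary Material.

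## 4 WHEN INCENTIVES ARE FREE

Define
$$\psi(\theta)=-\ln(p^\theta+q^\theta),\qquad \kappa(p)=\min_{1<\theta\le2}\frac{\theta-1/2}{\psi(\theta)}.$$
The minimum exists because the ratio diverges as $\theta\downarrow1$. Convexity gives $\psi(\theta)\le(\theta-1)\ln2$, with equality at $p=1/2$. Therefore
$$\kappa(p)\ln N\ \ge\ \kappa(1/2)\ln N=\tfrac32\log_2N.$$

**Theorem 4.1.** (Sharp Threshold)

*(a) If $n\le(1-\eta)\kappa(p)\ln N$, then $\mathrm{CIC}=0$ with probability $1-O(N^{-1/2})$. A representation achieving $\beta$ can then be built from singletons and pairs in polynomial time.*

*(b) If $n\ge(1+\eta)\kappa(p)\ln N$, then w.h.p. no incentive-compatible representation achieves $\beta$.*

The statement in [14] allows $p$ to depend on $N$. Our improvement holds in that generality too.

**Corollary 4.2.** *If $n\le(1-\eta)\frac32\log_2N$, then $\mathrm{CIC}=0$ w.h.p., for any $p=p(N)\in[0,1]$.*

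The disparities have order $\sqrt N$, and the threshold is the point at which the number of individuals who share a code with someone else drops to about $\sqrt N$. We prove (a) here. Part (b) follows from Theorem 5.1. The first step is to count coincidences.

**Lemma 4.3.** *For $b>0$ and an integer $r\ge0$,*
$$\sum_{y\in\{0,1\}^r}\min\{bP(y),(bP(y))^2\}\ge\frac{p}{r+1}\min_{1\le\theta\le2}b^\theta e^{-r\psi(\theta)}.$$

*Proof.* Put $\lambda_k=bp^kq^{r-k}$ and $T_k(\theta)=\binom rk\lambda_k^\theta$, so that $\sum_kT_k(\theta)=b^\theta e^{-r\psi(\theta)}$. Choose $\theta\in[1,2]$ minimizing $\max_kT_k(\theta)$, and call $k$ *active* if it attains this maximum.

If $\theta<2$, some active $k$ has $\lambda_k\ge1$, since otherwise a small increase of $\theta$ would lower the maximum. Likewise, if $\theta>1$, some active $k$ has $\lambda_k\le1$. The sequence $T_k(\theta)$ is strictly log-concave in $k$, so active indices differ by at most one. Thus when $1<\theta<2$, some active $k$ has $1\le\lambda_k\le q/p$.

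In every case some active $k$ satisfies $\min\{\lambda_k,\lambda_k^2\}\ge p\lambda_k^\theta$. The vectors with $k$ ones then contribute at least $pT_k(\theta)\ge pb^\theta e^{-r\psi(\theta)}/(r+1)$. □

*Proof of Theorem 4.1(a).* In each group, reserve $n$ disjoint blocks of size $b=\lfloor N/(2n)\rfloor$. For $s\in\{0,1\}$, an *$(i,s)$-pair* consists of $u$ from the $i$th block of $V_0$ and $v$ from the $i$th block of $V_1$, where $f_i(u)=s$, $f_i(v)=1-s$, and all other labels agree. Let $Y=Y_{i,s}$ be the largest number of disjoint $(i,s)$-pairs.

Sorting by the other $n-1$ labels gives $Y=\sum_y\min\{A_y,B_y\}$. For each $y$, the counts $A_y$ and $B_y$ are independent, and each stochastically dominates $\mathrm{Bin}(b,pP(y))$. Two independent binomials of mean $\lambda$ have expected minimum at least $c\min\{\lambda,\lambda^2\}$. Indeed, for $\lambda\le8$ both are positive with probability at least $(1-e^{-\lambda})^2$. For $\lambda>8$, both are at least $\lambda/2$ with probability at least $1/4$, by Chebyshev's inequality.

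By hypothesis, $n\psi(\theta)\le(1-\eta)(\theta-\frac12)\ln N$ for all $\theta\in[1,2]$. Lemma 4.3 therefore gives
$$\mathbb EY\ge cn^{-3}N^{(1+\eta)/2}.$$
Deleting an individual lowers $Y$ by at most one, and does so only if the individual belongs to a fixed maximum family of pairs. So $\operatorname{Var}Y\le2\mathbb EY$ by (P2), and $\Pr[Y<\mathbb EY/2]\le8/\mathbb EY$. By (P1), $\|d\|_\infty\le\sqrt{N\ln N}$ except with probability $2n/N^2$. A union bound shows that, with probability $1-O(N^{-1/2})$, every $Y_{i,s}$ exceeds $\|d\|_\infty$.

For each $i$, link $|d_i|$ disjoint $(i,s)$-pairs, taking $s=1$ if $d_i>0$ and $s=0$ otherwise. Leave everyone else a singleton. Each such pair has weight zero, causes one error, and moves $\Delta_i$ one step toward zero without changing the other coordinates. Hence $\Delta(Z)=0$ and $\mathrm{Loss}(Z)=\|d\|_1$. Observation 3.3 and (1) finish the proof. □

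*Proof of Corollary 4.2.* The preceding proof is uniform over $p\in[0.01,1/2]$, so let $p<0.01$. Then $q^n\ge N^{-3p}$, and w.h.p. each group has at least $N^{0.9}>\|d\|_1$ individuals with code $0$. We pair these with individuals whose code is a unit vector $e_i$. It suffices that, for each $i$, the group favored by $f_i$ has at least $|d_i|$ individuals with code $e_i$.

If $Np\le\ln^2N$, then $Nn^2p^2\to0$, so w.h.p. nobody has two positive labels, and the requirement holds. Otherwise put $\mu=Npq^{n-1}/2$. By Chebyshev's inequality, every $|d_i|$ is at most $\mu/2$ and each group has at least $\mu/2$ copies of every $e_i$, except with probability
$$O(nNp/\mu^2)=O\big(n/(pN^{1-6p})\big)=o(1).$$
For the last step, consider $p\le N^{-1/2}$ and $p>N^{-1/2}$ separately. □

## 5 THE COST OF INCENTIVE COMPATIBILITY

Above the threshold, the cost is governed by the number of individuals who must be linked. We show that this number has order
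$$\Lambda=\begin{cases}\min\big\{N,\ n+\sqrt{N\ln n}\big\},&p=1/2,\\[3pt] \min\big\{N,\ n+\sqrt{N\ln n}+\sqrt{nN/\ln N}\big\},&p\ne1/2.\end{cases}$$

**Theorem 5.1.** *There are constants $c,C>0$ such that, for every $n\ge(1+\eta)\kappa(p)\ln N$, w.h.p.*
$$c\,n\Lambda\le\mathrm{CIC}\le C\,n\Lambda.$$
*The upper bound holds whenever $n\to\infty$.*

Since $\beta=\Theta(nN)$, Theorems 4.1(a) and 5.1 determine when the relative cost vanishes.

**Corollary 5.2.** *$\mathrm{CIC}/\beta\to0$ in probability if and only if $n=o(N)$.*

Secrecy becomes expensive much earlier. Let $H(p)=-p\ln p-q\ln q$.

**Theorem 5.3.** *If $n\ge(1+\eta)\ln N/H(p)$, then w.h.p. $\mathrm{CDS}\ge c\beta$.*

The function $\psi$ is concave, with $\psi(1)=0$ and $\psi'(1)=H(p)$. Hence $\kappa(p)\ge3/(2H(p))$, and for small $\eta$ the ranges of Theorems 4.1(a) and 5.3 overlap. For example, at $p=1/2$ and $n=\lfloor\frac54\log_2N\rfloor$, secrecy loses a constant fraction of the fair welfare and incentives lose none of it.

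### 5.1 Links That Cannot Be Avoided

We first show that almost all links are costly.

**Lemma 5.4.** *Fix $\theta\in(1,2]$ and $\gamma>0$. There are a constant $\alpha>0$ and a random variable $X\ge0$, with $\mathbb EX\le N^\theta e^{-n(\psi(\theta)-\gamma)}$, such that every representation satisfies*
$$\mathrm{Loss}(Z)\ge\frac{\alpha n}{4}\,(M(Z)-X).$$

*Proof.* Choose $\alpha\in(0,1/2)$ with $H(\alpha)+\alpha\ln(q/p)\le\gamma$. The Hamming ball of radius $\alpha n$ about any $y$ then has measure at most $e^{\gamma n}P(y)$. Call an individual *crowded* if another individual's code is within distance $\alpha n$ of its own, and let $X$ count the crowded individuals. Since $\min\{1,t\}\le t^{\theta-1}$,
$$\mathbb EX\le N\sum_yP(y)\big(Ne^{\gamma n}P(y)\big)^{\theta-1}\le N^\theta e^{-n(\psi(\theta)-\gamma)}.$$

In a part $z$ with $|z|\ge2$, call $v$ *far* if $\|f(v)-D(z)\|_1>\alpha n/2$. If at least two members are not far, then every member who is not far is crowded. Otherwise at least $|z|/2$ members are far. In both cases the number of far members is at least half the number of uncrowded members. Summing over parts proves the claim. □

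*Proof of Theorem 5.3.* Take $\theta$ close to $1$ and $\gamma$ small, so that $(1+\eta)(\psi(\theta)-\gamma)>(\theta-1)H(p)$. Then $\mathbb EX=o(N)$, so $X\le N/2$ w.h.p. A secret representation has $M(Z)=N$, and hence loss at least $\alpha nN/8$. On the other hand, $\mathbb E\|d\|_1\le n\sqrt N$. □

Next we show that many links are needed. The variables $d_i/\sqrt{Npq}$ are i.i.d., with mean zero, variance one and bounded fourth moment. So if $n\to\infty$, Chebyshev's inequality gives, w.h.p.,
$$\|d\|_1\le\sqrt n\,\|d\|_2\le n\sqrt N,\qquad \min_{\mu\in\mathbb R}\|d-\mu\mathbf 1\|_2^2\ge pq\,nN/2.\tag{2}$$

**Lemma 5.5.** *If $n\to\infty$, then w.h.p. every representation with $\Delta(Z)=0$ has $M(Z)\ge c\Lambda$.*

*Proof.* There are at most $\binom NMM^M\le(eN)^M$ partitions with $M$ linked individuals. We treat the terms of $\Lambda$ in turn.

*The term $n$.* Fix a partition with $M\le N/2$, and condition on the codes of its linked individuals. Some group has at least $N/4$ singletons. Their label counts are independent binomials with atoms of size at most $C/\sqrt N$. So $\Pr[\Delta(Z)=0]\le(C/\sqrt N)^n$. The union bound over all $M\le\min\{n/3,N/2\}$ is at most $2(eN)^{n/3}(C/\sqrt N)^n=o(1)$. This also settles the case $n>N$, so assume $n\le N$ from now on.

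*The term $\sqrt{N\ln n}$.* Only linked individuals are misclassified, so $M(Z)\ge\|d\|_\infty$. Stirling's formula gives the usual binomial estimate $\Pr[d_i\ge s\sqrt N]\ge ce^{-Cs^2}$ for $0\le s\le\sqrt{\ln N}$. When $s$ is a small constant times $\sqrt{\ln n}$, this probability is at least $cn^{-1/2}$. By independence, $\|d\|_\infty\ge c\sqrt{N\ln n}$ w.h.p.

*The term $\sqrt{nN/\ln N}$, for $p<1/2$.* Put $a=2(1/2-p)^2$. For a fixed part $z$ of size $k$, (P1) gives $\Pr[D_i(z)=1]\le e^{-ak}$. Since $|w(z)|\le k$,
$$\mathbb E\exp\big(a\,(w(z)D_i(z))^2/k\big)\le2.$$
Hence $\sum_{v\in z}w(v)f_i(v)-w(z)D_i(z)$ is $Ck$-subgaussian. It vanishes when $z$ is a singleton. For a fixed partition with $M$ linked individuals, the coordinates of $d-\Delta(Z)$ are therefore i.i.d. and $CM$-subgaussian.

Apply (P1) with $t=2M\ln(eN)$, and take a union bound over all partitions. W.h.p. every $Z$ satisfies
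$$\min_\mu\|d-\Delta(Z)-\mu\mathbf 1\|_2^2\le CM(Z)\big(n+M(Z)\ln N\big).$$
If $\Delta(Z)=0$, comparison with (2) forces $M(Z)\ge cN$ or $M(Z)\ge c\sqrt{nN/\ln N}$. □

*Proof of the lower bound in Theorem 5.1.* Let $\theta$ attain $\kappa(p)$, and define $\gamma$ by $(1+\eta)(\psi(\theta)-\gamma)=(1+\eta/2)\psi(\theta)$. In Lemma 5.4 we then have
$$\mathbb EX\le N^{\theta-(1+\eta/2)(\theta-1/2)}\le N^{1/2-\eta/4},$$
so $X\le\sqrt N$ w.h.p. Combining (1), (2) and the two lemmas gives
$$\mathrm{CIC}\ge\frac{\alpha n}4\big(c\Lambda-\sqrt N\big)-n\sqrt N.$$
The claim follows because $\Lambda/\sqrt N\to\infty$. □

### 5.2 Links That Suffice

Similar individuals are now too scarce to repair one task at a time. We instead fix a set of individuals in advance, and use the many ways of partitioning it to repair all tasks together.

**Lemma 5.6.** (Steering) *There is $c=c(p)>0$ with the following property. Let $W$ be a fixed set with $6m$ members of each group, let $n\le cm$, and fix $t\in\mathbb Z^n$ with*
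$$\|t\|_\infty\le cm,\qquad\|t\|_2\le cm\sqrt{\ln m}.$$
*With probability $1-o(1)$ as $m\to\infty$, uniformly in $n$ and $t$, the set $W$ has a partition $Z$ into triples with $\Delta(Z)=t$.*

For unbiased labels, a few large parts can first bring the disparities within range of this lemma.

**Lemma 5.7.** (Large Parts) *There is an absolute constant $C_0$ with the following property. Let $p=1/2$, $n\to\infty$, and $m_0:=n+\lceil2\sqrt{N\ln n}\rceil\le N/C_0$. Fix $Q\subseteq V$ with equally many members of each group, and $|Q|\ge N/2$. Then w.h.p. $Q$ has a partition $Z$ into parts of odd size with*
$$M(Z)\le C_0m_0,\qquad\|\Delta(Z)\|_\infty\le C_0m_0,\qquad\|\Delta(Z)\|_2\le C_0m_0\sqrt{\ln N}.$$

Both lemmas are proved in the Supplementary Material.

*Proof of the upper bound in Theorem 5.1.* Let $m=\lceil K\Lambda\rceil$ for a large constant $K$. If $24m>N$, the bound $\mathrm{CIC}\le nN$ suffices. Otherwise fix $W$ with $6m$ members of each group, and let $Q=V\setminus W$. Note that $\ln m\ge\frac12\ln N$.

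If $p\neq1/2$, let $Z_Q$ consist of singletons. By (P1), w.h.p.
$$\|\Delta(Z_Q)\|_\infty\le\sqrt{N\ln n},\qquad\|\Delta(Z_Q)\|_2\le\sqrt{2nN}.$$
If $p=1/2$, take $Z_Q$ from Lemma 5.7, which applies when $K$ is large.

In either case $t=-\Delta(Z_Q)$ is independent of the codes in $W$. For large $K$, it satisfies the hypotheses of Lemma 5.6 w.h.p. Adding the resulting triples to $Z_Q$ gives a representation $Z$ with odd parts and $\Delta(Z)=0$. It is incentive compatible, and $\mathrm{Loss}(Z)\le nM(Z)/2=O(n\Lambda)$. □

## 6 DISCUSSION

### 6.1 Why does bias matter?

When $p=1/2$, a large part is nearly tied on every task. A slight preference in choosing its members can then decide many outcomes for the whole part. When $p\ne1/2$, a large part strongly favors the more common label, and this leverage disappears. The third term in Lemma 5.5 shows that no other construction restores it. For example, with $n=\lfloor\sqrt N\rfloor$ consumers, the relative cost is $N^{-1/2+o(1)}$ for unbiased labels and $N^{-1/4+o(1)}$ for any fixed bias.

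### 6.2 What remains open?

Our results are asymptotic, unlike the explicit bound $N\ge2^{20}$ in [14]. Near the threshold, the proof of Theorem 4.1(b) needs $\sqrt{\ln\ln N}$ to exceed a constant, so it says little about populations of practical size. We do not describe the critical window $n=(1+o(1))\kappa(p)\ln N$.

The construction below the threshold is efficient, but Lemma 5.6 only proves existence. We do not know whether the bound of Theorem 5.1 can be attained in polynomial time for all $n$. We also keep the assumptions of two equal groups, independent labels, and a publisher who knows the tasks.

## 7 CONCLUSION

In the Random Functions Model, fairness through incentives has two transitions. At $\kappa(p)\ln N$ consumers it stops being free. Only at linearly many consumers does it cost a constant fraction of the welfare. Demographic secrecy reaches that cost with logarithmically many consumers, so a publisher who can rely on rational behavior can serve exponentially more firms at negligible relative cost.

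## SUPPLEMENTARY MATERIAL

### Prescribing Intersections with One Permutation

The steering lemma rests on a statement about random sets. In this subsection $\rho\in(0,1/2)$ is fixed, constants depend only on $\rho$, and $m$ is large.

Let $A,B$ be independent uniform subsets of $[m]$ with given sizes $a,b\in[\rho m,(1-\rho)m]$. Put $S=|A\cap B|$, $\mu=ab/m$ and $P_s=\Pr[S=s]$. The variable $S$ is hypergeometric, with variance at least $\rho^4m$. Stirling's formula gives
$$P_s\ge cm^{-1/2}e^{-C(s-\mu)^2/m}\qquad\text{for integers }s\text{ with }|s-\mu|\le\rho^2m/2,\tag{3}$$
since in this range all four cells of the table formed by $A$ and $B$ have size at least $\rho^2m/2$.

**Lemma S.1.** *There are $c_0,C>0$ with the following property. Let $t$ be an integer with $\tau^2:=(t-\mu)^2/m\le c_0m$, and let $\sigma$ be a permutation of $[m]$ with $k$ cycles, counting fixed points. Then*
$$R(\sigma):=\frac{\Pr[\,|A\cap B|=|A\cap\sigma B|=t\,]}{P_t^2}\le\exp\left(\frac{Ck\tau^2}{m}+\frac{Ck^2\ln m}{m^2}\right).$$

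*Proof.* We will choose a small constant $c_1$, and then $c_0$ much smaller. If $k>c_0m$, the claim follows from $R(\sigma)\le1/P_t$ and (3). So assume $k\le c_0m$, and put $L=\lfloor c_1m\rfloor$.

*Step 1: a character expansion.* We use the following standard facts [7, 8]. Under the uniform measure, the functions on $b$-subsets of $[m]$ split orthogonally into pairwise non-isomorphic irreducible representations $E_l$ of the symmetric group, for $0\le l\le\min\{b,m-b\}$. The members of $E_l$ are polynomials of degree at most $l$ in the membership indicators, and $E_0$ consists of the constants. The character of $E_l$ is $\chi_l=F_l-F_{l-1}$, where $F_l(\sigma)$ counts the $\sigma$-invariant $l$-sets. In particular,
$$\dim E_l=\binom ml\frac{m-2l+1}{m-l+1}.$$

Let $K_A(B)=\mathbf 1[|A\cap B|=t]/P_t$. Let $g_l$ be its projection on $E_l$, and put $\omega_l=\|g_l\|^2$, which does not depend on $A$. The operator $g\mapsto\mathbb E_A\langle g,K_A\rangle K_A$ commutes with permutations. By Schur's lemma it is a scalar on $E_l$, and its trace there is $\omega_l$. Composing with $g\mapsto g\circ\sigma$ and taking the trace gives
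$$R(\sigma)=\sum_l\omega_l\frac{\chi_l(\sigma)}{\dim E_l},\qquad\omega_0=1,\qquad\sum_l\omega_l=\frac1{P_t}.\tag{4}$$

The function $g_l$ is invariant under the stabilizer of $A$. Averaging its monomials over that stabilizer shows that $g_l=G_l(S)$ for a univariate polynomial $G_l$ of degree at most $l$. Thus
$$\omega_l=\mathbb E\,G_l(S)^2=\langle g_l,K_A\rangle=G_l(t).\tag{5}$$
Since $G_1(S)$ has mean zero, $G_1(s)$ is a multiple of $s-\mu$. So (5) gives $\omega_1\le(t-\mu)^2/\operatorname{Var}S\le C\tau^2$. As $|\chi_1(\sigma)|\le k$, the term $l=1$ in (4) is at most $Ck\tau^2/m$.

*Step 2: the weights for $2\le l\le L$.* Put $u=\lceil\sqrt{m/l}\rceil$. The $(l+1)u$ consecutive integers starting at $\lfloor\mu\rfloor$ lie within $4\sqrt{lm}$ of $\mu$. If $4\sqrt{c_1}\le\rho^2/2$, each has mass at least $cm^{-1/2}e^{-Cl}$, by (3).

These integers split into $u$ arithmetic progressions of step $u$ and length $l+1$. By averaging, one such progression $s_0,\dots,s_l$ satisfies
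$$\max_jG_l(s_j)^2\le\frac{\sqrt m\,e^{Cl}}{cu}\,\omega_l\le C^l\omega_l.$$
Lagrange interpolation, together with $l!\ge(l/e)^l$ and $ul\ge\sqrt{lm}$, gives
$$|G_l(t)|\le\max_j|G_l(s_j)|\,\frac{2^l\big(|t-\mu|+4\sqrt{lm}\big)^l}{u^l\,l!}\le\sqrt{C^l\omega_l}\,\Big(2e\big(4+|\tau|/\sqrt l\big)\Big)^l.$$
By (5), $\omega_l\le(C(1+\tau^2/l))^l$.

*Step 3: the terms with $2\le l\le L$.* An invariant set is a union of cycles. Hence $F_l$ and $F_{l-1}$ both lie between $0$ and $\sum_{j\le l}\binom kj\le\binom{k+l}l$. For $c_1\le1/3$ we also have $\dim E_l\ge\frac12(m/l)^l$. Therefore
$$\frac{|\chi_l(\sigma)|}{\dim E_l}\le2\Big(\frac{e(k+l)}m\Big)^l.$$
Expanding $(1+\tau^2/l)(k+l)$, we see that the $l$th term of (4) is at most
$$\Big(\frac{C_1k\tau^2}{lm}\Big)^l+\Big(\frac{C_1k}m\Big)^l+\Big(\frac{C_1\tau^2}m\Big)^l+\Big(\frac{C_1l}m\Big)^l,$$
where $C_1$ does not depend on $c_0$ or $c_1$. Take $c_0\le c_1\le1/(2C_1)$. The last three bases are then at most $1/2$, so the sum over $2\le l\le L$ is at most
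$$e^{C_1k\tau^2/m}-1+Ck^2/m^2+C\tau^2/m.$$

*Step 4: the terms with $l>L$.* Here $|\chi_l(\sigma)|\le2^k$ and $\dim E_l\ge2^L/m$. By (3) and (4), these terms sum to at most $Cm^{3/2}2^{k-L}e^{C\tau^2}$. This is at most $m^{-2}$ if $c_0$ is small enough in terms of $c_1$.

Altogether $R(\sigma)\le e^{C_1k\tau^2/m}+Ck\tau^2/m+Ck^2/m^2$, which implies the claim. □

**Lemma S.2.** *There is $c_*>0$ with the following property. Let $n\le c_*m$. Let $A_1,B_1,\dots,A_n,B_n$ be independent uniform subsets of $[m]$ with given sizes $a_i,b_i\in[\rho m,(1-\rho)m]$. Let $t_i=a_ib_i/m+h_i$ be integers, where $\|h\|_\infty\le c_*m$. The probability that some permutation $\pi$ satisfies $|A_i\cap\pi B_i|=t_i$ for all $i$ is*

*(a) at least $\exp(-m^{0.1})$, if $\|h\|_2\le c_*m\sqrt{\ln m}$;*

*(b) $1-o(1)$, uniformly, if $\|h\|_2\le m^{0.9}$.*

*Proof.* Let $Y$ count the suitable permutations. For small $c_*$, (3) gives $\mathbb EY>0$. Let $\sigma$ be a uniform permutation and $k$ its number of cycles. Independence over $i$ and Lemma S.1 give
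$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E_\sigma\prod_iR_i(\sigma)\le\mathbb E_\sigma\exp\left(\frac{Ck\|h\|_2^2}{m^2}+\frac{Cnk^2\ln m}{m^2}\right).\tag{6}$$
Since $k\le m$, for small $c_*$ the exponential is at most $m^{k/40}$ in both cases. The generating function of the number of cycles satisfies, for $y\ge1$,
$$\mathbb E\,y^k=\prod_{j=1}^m\Big(1+\frac{y-1}j\Big)\le(em)^y.$$
So (6) is at most $\exp(m^{1/40}\ln(em))\le\exp(m^{0.1})$. The inequality $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$ proves (a).

In case (b), the exponent in (6) is $o(1)$ uniformly over $k\le m^{0.1}$. Larger $k$ contribute at most $2^{-m^{0.1}}\mathbb E(2m^{1/40})^k=o(1)$. So (6) is $1+o(1)$, which proves (b). □

### Proof of Lemma 5.6

Split $W$ into two *gadgets*, each with $3m$ members of each group. The first will approximate the target, and the second will remove the remaining error. Take $\rho=p/2$ and $c=\min\{c_*,1\}/2$.

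*The gadget.* Arrange the members of a gadget, independently of their labels, into:

- $m$ pairs, each with one member of each group;
- $m$ spare members of $V_0$;
- $m$ fixed triples, each with one member of $V_0$ and two of $V_1$.

For a permutation $\pi$, form $Z_\pi$ by adding spare $j$ to pair $\pi(j)$. The new triples have weight $1$, and the fixed triples have weight $-1$.

Let $A_i$ index the pairs whose members disagree on $f_i$, and let $B_i$ index the spares with $f_i=1$. Let $\zeta_i$ be the number of pairs with two positive labels on task $i$, minus the number of fixed triples with positive majority on that task. Then
$$\Delta_i(Z_\pi)=\zeta_i+|A_i\cap\pi B_i|.$$
Call $(\zeta_i,|A_i|,|B_i|)_{i\le n}$ the *summary* of the gadget. Permuting the pairs or the spares, separately for each task, preserves both the law of the labels and the summary. So, given the summary, the sets $A_i,B_i$ are independent and uniform with their given sizes. The conditional mean of $\Delta(Z_\pi)$ is the vector $\mu$ with $\mu_i=\zeta_i+|A_i||B_i|/m$.

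For fixed $\pi$, the variable $\Delta_i(Z_\pi)$ has mean zero and is $(m/2)$-subgaussian. By Jensen's inequality, the same holds for $\mu_i$, and the $\mu_i$ are independent. By (P1), w.h.p. the summary is *good*, meaning that
$$\|\mu\|_\infty\le m^{2/3},\qquad\|\mu\|_2\le2m,\qquad|A_i|,|B_i|\in[\rho m,(1-\rho)m]\ \text{ for all }i.$$

*Approximating the target.* Condition on a good summary of the second gadget, with mean vector $\mu'$. Put $t'=t-\lfloor\mu'\rfloor$. Let $\mathcal E$ be the event that the first gadget has a permutation with $\Delta(Z_\pi)=t'$. For each good summary of the first gadget, Lemma S.2(a) applies with $h=t'-\mu$. Hence $\Pr[\mathcal E]\ge\frac12\exp(-m^{0.1})$.

Put $r=\lceil m^{0.6}\rceil$, and let $p'$ be the probability that a triple has positive majority on a given task. Let $\mathcal G$ be the event that every family of at most $r$ disjoint triples in the first gadget satisfies
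$$\Big\|\sum_z\big(D(z)-p'\mathbf 1\big)\Big\|_2\le m^{0.85}.$$
For a fixed family, the coordinates of this sum are independent and $(r/4)$-subgaussian. Since $r(n+m)\le m^{1.7}$, (P1) bounds the failure probability by $e^{-m}$. There are at most $(r+1)(6m)^{3r}=e^{o(m)}$ families. So $\Pr[\mathcal G]\ge1-e^{-m/2}$ and $\Pr[\mathcal E\cap\mathcal G]\ge\frac14\exp(-m^{0.1})$.

Apply (P3) to the $6m$ independent codes of the first gadget. Except with probability $4\exp(m^{0.1}-m^{0.2}/6)=o(1)$, the actual labeling differs from some labeling in $\mathcal E\cap\mathcal G$ on fewer than $r$ individuals. W.h.p. the actual labeling also lies in $\mathcal G$.

Take a permutation $\pi$ that attains $t'$ for the nearby labeling. The two labelings differ on at most $r$ triples of $Z_\pi$. Split these triples by the sign of their weight, and apply $\mathcal G$ to both families under both labelings. The terms $p'\mathbf 1$ cancel, so the actual labeling satisfies
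$$\|\Delta(Z_\pi)-t'\|_2\le4m^{0.85}.$$

*Removing the error.* Now condition also on the first gadget. The second gadget must attain the integer vector $t-\Delta(Z_\pi)$. Its Euclidean distance from $\mu'$ is at most $4m^{0.85}+\sqrt n\le m^{0.9}$. Only the summary of the second gadget has been revealed, so Lemma S.2(b) supplies the required permutation w.h.p. □

### Proof of Lemma 5.7

All constants in this proof are absolute, and $N/m_0$ is assumed sufficiently large. Write $x(v)=2f(v)-\mathbf 1$, which is uniform on $\{\pm1\}^n$, and define $\lambda\ge1$ by $\lambda^2=\frac12\ln(N/m_0)$. Call $a\in\mathbb R^n$ *admissible* if $\|a\|_\infty\le1/2$ and $\|a\|_2\le\lambda$.

*Step 1: a supply of individuals.* We claim that w.h.p., for every admissible $a$ and every $y\in\mathbb R^n$, each group has at least $c\sqrt{m_0N}$ members $v\in Q$ with
$$\langle y,\,x(v)-a\rangle\ge0.\tag{7}$$

Let $\nu$ be the product measure on $\{\pm1\}^n$ with mean $a$. For $y\neq0$, the variable $\xi=\langle y,x-a\rangle$ is centered under $\nu$, and $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$. Hölder's inequality gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge c(\mathbb E\xi^2)^{1/2}$, so $\nu(\xi\ge0)\ge c$ by Cauchy–Schwarz.

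The density of $\nu$ with respect to the uniform measure has second moment $\prod_i(1+a_i^2)\le e^{\lambda^2}$. By Cauchy–Schwarz again, the halfspace (7) has uniform measure at least $\varepsilon:=c\sqrt{m_0/N}$. Now apply (P4) to each group. Since $n+1\le m_0\le N$, the claim fails with probability at most
$$8\,(eN/m_0)^{m_0}\exp\big(-c\sqrt{m_0N}\big)\le8e^{-m_0}.$$

We will use only $O(m_0)$ individuals in total. As $N/m_0$ is large, an unused individual satisfying (7) is always available in either group.

*Step 2: a part with a prescribed majority.* Put $\delta=\min\{1/4,\lambda/(2\sqrt n)\}$. Let $s\in\{\pm1\}^n$, and let $K\ge100/\delta^2$ be odd. We build a part $z$ of $K$ unused individuals, with any prescribed group composition, such that $2D(z)-\mathbf 1$ differs from $s$ in at most $\lambda^2$ coordinates.

Let $\phi(t)=t^{-2}$ for $t\ge100$, extended to $t<100$ by its tangent line at $100$. Put $g(t)=1/\max\{t,100\}$. Then $g^2\le\phi$, $\phi'=-2g^3$, and $0\le\phi''\le6g^4$ almost everywhere. For $|h|\le2$ we have $g(t+h)\le g(t)/0.98$, so Taylor's formula gives
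$$\phi(t+h)\le\phi(t)-2g(t)^3\big(h-7g(t)\big).\tag{8}$$

Add individuals to $z$ one at a time, and track
$$t_i=\frac{100}\delta+\sum_{v\in z}\big(s_ix_i(v)-\delta\big),\qquad\Phi=\sum_i\phi(t_i).$$
Initially $\Phi=n\delta^2/10^4\le(\lambda/200)^2$. While this bound holds, the vector with entries $a_i=s_i(\delta+7g(t_i))$ is admissible. Indeed, $\|a\|_\infty\le0.32$ and $\|a\|_2\le\delta\sqrt n+7\sqrt\Phi\le\lambda$.

Choose the next individual from the required group to satisfy (7), with this $a$ and with $y_i=s_ig(t_i)^3$. Summing (8) over $i$ shows that $\Phi$ does not increase. After $K$ steps, a coordinate with the wrong majority has $t_i\le0$, and so contributes at least $10^{-4}$ to $\Phi$. There are therefore at most $\lambda^2$ such coordinates.

*Step 3: repeated halving.* Put $T=\lceil2\sqrt{N\ln n}\rceil$ and $r^0=\sum_{v\in Q}w(v)x(v)$. By (P1), $\|r^0\|_\infty\le T$ with probability at least $1-2/n$. Let $J=\lceil\log_2(N/m_0)\rceil=O(\lambda^2)$. For $j=1,\dots,J$, define
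$$s^j=-\operatorname{sign}(r^{j-1}),\qquad r^j=r^{j-1}+T2^{-j}s^j,$$
where $\operatorname{sign}(0)=1$. By induction, $\|r^j\|_\infty\le T2^{-j}$. In particular,
$$\|r^J\|_2\le\sqrt n\,Tm_0/N\le3m_0\sqrt{\ln N}.$$

Let $w_j$ be the least odd integer that is at least $T2^{-j}$. Let $K_j$ be the least odd integer that is at least $\max\{w_j,100/\delta^2\}$. Then
$$\sum_jK_j\le T+CJ(1+n/\lambda^2)\le Cm_0.$$
Use Step 2 to build disjoint parts $z_j$ of size $K_j$ with target $s^j$. Take $(K_j+w_j)/2$ members of $z_j$ from $V_0$, so that its weight is $w_j$. Let $U=\bigcup_jz_j$, and leave the rest of $Q$ as singletons. The resulting partition $Z$ has odd parts, and $M(Z)\le Cm_0$. Since $w(Q)=0$,
$$2\Delta(Z)=r^0+\sum_jw_j\big(2D(z_j)-\mathbf 1\big)-\sum_{v\in U}w(v)x(v).\tag{9}$$
Every coordinate of (9) is $O(m_0)$.

By Step 2, the sum of the first two terms of (9) differs from $r^J$, in Euclidean norm, by at most
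$$\sum_{j\le J}\big(2\sqrt n+2\lambda T2^{-j}\big)\le2J\sqrt n+2\lambda T=O\big(m_0\sqrt{\ln N}\big).$$
For the last term, apply (P1) with a union bound over the at most $(N+1)^{Cm_0}$ subsets of $Q$ of size at most $Cm_0$. W.h.p. every such subset $U'$ satisfies
$$\Big\|\sum_{v\in U'}w(v)x(v)\Big\|_2^2=O\big(m_0(n+m_0\ln N)\big)=O(m_0^2\ln N).$$
This includes $U$, so $\|\Delta(Z)\|_2=O(m_0\sqrt{\ln N})$. □

### Probabilistic Inequalities

**(P1) Subgaussian bounds** [6, 18]. Call $\xi$ *$v$-subgaussian* if $\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{vs^2/2}$ for all real $s$. Such a variable satisfies
$$\Pr[|\xi-\mathbb E\xi|\ge t]\le2e^{-t^2/(2v)},\qquad\mathbb Ee^{(\xi-\mathbb E\xi)^2/(4v)}\le\sqrt2.$$
A variable with values in an interval of length one is $\frac14$-subgaussian. The parameters add over independent sums, and their square roots add over arbitrary sums. If $\mathbb Ee^{\xi^2/v}\le2$, then $\xi$ is $Cv$-subgaussian for an absolute constant $C$. By Markov's inequality, a vector $\xi$ with $n$ independent $v$-subgaussian coordinates satisfies
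$$\Pr\big[\|\xi-\mathbb E\xi\|_2^2\ge4v(n+t)\big]\le e^{-t}.$$

**(P2) Efron–Stein inequality** [6]. Let $Y$ be a function of independent variables, and let $Y_j$ be any function of all but the $j$th. Then $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$.

**(P3) Concentration of product measures** [6]. Let $\mathcal F$ be an event in a product of $k$ probability spaces, and let $X$ be a random point. With $d_H$ the Hamming distance, the bounded differences inequality gives
$$\Pr[\mathcal F]\cdot\Pr[d_H(X,\mathcal F)\ge r]\le e^{-r^2/k}.$$

**(P4) Relative Vapnik–Chervonenkis inequality** [2]. Draw $k\ge n+1$ independent points from a distribution on $\mathbb R^n$. Halfspaces have VC dimension $n+1$. Except with probability at most
$$4\Big(\frac{2ek}{n+1}\Big)^{n+1}e^{-\varepsilon k/16},$$
every halfspace of measure at least $\varepsilon$ contains at least $\varepsilon k/2$ of the points.
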